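\documentclass[oneside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\p}{\mathbf{P}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sign}{sign}
\newcommand{\nnorm}[1]{\lVert #1\rVert}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemmaApp}{Lemma}[section]

\begin{document}

\title{\Large The error of linear signal recovery from $b$-bit measurements:\\
a short proof without centering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We revisit the estimation of a structured unit vector from $m$ noisy
Gaussian measurements quantized to $b$ bits. Slawski and Li
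{\small[\emph{arXiv:1607.02649}]} bound the $\ell_2$-error of the
Plan--Vershynin estimator in this model by $24(\Psi/\lambda)\,w/\sqrt m$, where
$w$ is a Gaussian width and $\Psi/\lambda$ expresses the effect of quantization
and noise. We give a one-page proof of their theorem. Instead of comparing the
back-projected observations with their expectation, we write them exactly as a
random multiple of the signal plus Gaussian noise. The multiple is large enough
as soon as a single sum of i.i.d.\ scalars with negative mean is negative.
Neither symmetrization nor a Bernstein-type inequality is needed. The proof works
in every dimension, requires no flatness condition on the signal, and replaces
$24$ by $6$. If $w\to\infty$, any constant above $2$ is admissible, and no
constant below $2$ is.
\end{abstract}

\section{Introduction}\label{sec:intro}

A signal $x^*\in\R^n$ with low-dimensional structure can be estimated from few
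Gaussian measurements, even if only $b$ bits of each measurement are kept. Plan
and Vershynin \cite{PV13} proposed a particularly basic method for $b=1$: given
the measurement matrix $A$ and the observations $y$, pick the candidate signal in
the unit ball that has the largest inner product with $A^\top y$.

Slawski and Li \cite{SL16} studied this method for general $b$ in order to decide
how a budget of $B=m\cdot b$ bits should be spent. Their main result
\cite[Theorem~1]{SL16} is an error bound in which the quantizer appears through
one explicit factor $\Psi/\lambda$. It is stated for $n\to\infty$, under the
condition that all entries of the normalized signal tend to zero. The purpose of
the present paper is to prove this bound in a simpler way.

\paragraph{Outline and summary of contributions.} The model and the estimator are
described in \S\ref{sec:model}. In \S\ref{sec:analysis} we state a non-asymptotic
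bound, deduce the theorem of \cite{SL16} from it, and compare our argument with
earlier ones. The simplification has two sources. First, the estimator depends
only on the direction of $A^\top y$, so there is no need to center this vector or
to estimate its fluctuation along $x^*$. Second, what remains is a lower bound on
a ratio of two sums, which the inequality of the arithmetic and geometric means
reduces to the sign of one sum. We also determine the best numerical constant and
recover in a few lines the conclusions of \cite{SL16} on the best quantizer and
bit depth under additive noise. Final remarks are made in \S\ref{sec:conclusion}.
The entire proof of the error bound is Appendix~\ref{app:main}. It quotes only
the Gaussian concentration inequality, a sufficient form of which is proved in
Appendix~\ref{app:aux}.

\paragraph{Related work.} The proof in \cite[Appendix~B]{SL16} follows
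\cite{PV13} and treats $A^\top y-\E[A^\top y]$ as an empirical process. It uses
symmetrization in expectation and in probability, asymptotic independence of $A$
and $y$, a tail bound for $\nnorm{y}_2$, and Gaussian concentration. (All our
references to that paper concern its arXiv version of July 2016.)

The closest argument, and the simplest one known to us that yields a bound in
terms of a Gaussian width, is that of Plan, Vershynin and Yudovina
\cite[\S\S8--9]{PVY17}. They analyze the projection of $A^\top y/m$ onto a
star-shaped set, which for cones agrees with our estimator up to scaling. They
split the rows of $A$ into components along and orthogonal to $x^*$, and observe
that the orthogonal components contribute a Gaussian vector given $y$. We owe
this idea, and the treatment of that Gaussian vector, to them. Their
high-probability bound \cite[Theorem~9.1]{PVY17} then needs two scalar deviation
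estimates, one for the centered component along $x^*$ and one for $\nnorm{y}_2$.
A corresponding pair of estimates appears in \cite{OS16}.

Shen \cite{Shen20} gives a concise analysis for sparse signals and $b=1$. It
passes through the $\ell_\infty$-norm and does not yield the Gaussian width.
Goldstein and Wei \cite{GW16} cover non-Gaussian measurements by generic
chaining, with sub-Gaussian norms in place of $\Psi$. For guarantees that are
uniform over all signals, which neither \cite{SL16} nor we address, see
\cite{ABC26}. The principle that a non-linearity applied to Gaussian input acts
as a gain plus uncorrelated noise goes back to Bussgang \cite{Bus52} and, in
regression, to Brillinger \cite{Bri82}.

\paragraph{Notation.} We write $[m]=\{1,\ldots,m\}$. The Euclidean unit ball and
unit sphere are $B_2^n$ and $\mathbb S^{n-1}$, and $I_n$ is the identity matrix.
For symmetric matrices, $\Gamma\preceq\Gamma'$ means that $\Gamma'-\Gamma$ is
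positive semidefinite. A standard Gaussian variable or vector is denoted by $g$.

\section{Linear recovery from quantized measurements}\label{sec:model}

We work in the setting of \cite[\S2]{SL16}.

\emph{Measurement model.} The signal $x^*$ lies in a known set
$\mc K\subseteq\R^n$. As in \cite[\S3.1]{SL16}, its norm is absorbed into the
thresholds and the noise level, so that $\nnorm{x^*}_2=1$ and $x^*$ equals the
direction called $x_u^*$ there. The matrix $A$ has independent rows
$a_1,\ldots,a_m\sim N(0,I_n)$, and we observe
\begin{equation}\label{eq:model}
y_i=Q(\scp{a_i}{x^*}+\sigma\varepsilon_i),\qquad i\in[m],
\end{equation}
where $\sigma\ge0$ and $\varepsilon\sim N(0,I_m)$ is independent of $A$. With
$K=2^{b-1}$, thresholds $0=t_0<t_1<\cdots<t_K=\infty$ and levels
$0<\mu_1<\cdots<\mu_K$, the $b$-bit quantizer is
\begin{equation}\label{eq:quantizer}
Q(u)=\sign(u)\,\mu_k\qquad\text{if }t_{k-1}\le|u|<t_k .
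\end{equation}

\emph{Estimator.} The canonical linear estimator is any
\begin{equation}\label{eq:estimator}
\wh x\in\argmax_{x\in\mc C}\,\scp{A^\top y}{x},\qquad \mc C:=\mc K\cap B_2^n .
\end{equation}
The set $\mc K$ need not be convex, conic or star-shaped. All we use about
$\wh x$ is that it lies in $\mc C$ and that its objective value is at least that
of $x^*$.

\section{Analysis}\label{sec:analysis}

This section contains the error bound, a comparison of its proof with earlier
ones, and its consequences for the choice of $Q$ and $b$.

\subsection{Preparations}

The bound involves the same three quantities as in \cite{SL16}.

\textbf{(Q1)} The gain is $\lambda:=\E[y_1\scp{a_1}{x^*}]$. Equivalently,
$\lambda=\E[g\,\theta(g)]$, where $\theta(\scp{a_1}{x^*})=\E[y_1\mid a_1]$.

\textbf{(Q2)} The standard deviation of an observation is
$\Psi:=(\E[y_1^2])^{1/2}$. Both $\lambda$ and $\Psi$ are positive and depend only
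on $Q$ and $\sigma$.

\textbf{(Q3)} Let $\overline\Delta(\mc C)$ be the set of unit vectors
$(x-x^*)/\nnorm{x-x^*}_2$ with $x\in\mc C\setminus\{x^*\}$, that is, the
spherical part of the tangent cone of $\mc C$ at $x^*$. Its Gaussian width is
\[
w:=\E[F(g)],\qquad\text{where}\quad
F(u):=\sup_{v\in\overline\Delta(\mc C)}|\scp{u}{v}|,\quad u\in\R^n,
\]
with $F=0$ if $\mc C=\{x^*\}$. The function $F$ is convex and $1$-Lipschitz.

\subsection{Main result}

\begin{theo}\label{theo:main}
For every $\kappa>2$ there is a constant $c>0$, depending only on $\kappa$, $Q$
and $\sigma$, with the following property. For all $m,n\ge1$, all
$\mc K\subseteq\R^n$, all unit vectors $x^*\in\mc K$ and all $r\ge0$, the
estimator \eqref{eq:estimator} in the model \eqref{eq:model},
\eqref{eq:quantizer} satisfies
\begin{equation}\label{eq:main}
\nnorm{\wh x-x^*}_2\le\kappa\,\frac{\Psi}{\lambda}\,\frac{w+r}{\sqrt m}
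\end{equation}
with probability at least $1-e^{-r^2/2}-e^{-cm}$.
\end{theo}

Take $\kappa=3$ and $r=w$. Since $w-w^2\le1/4$, we have
$e^{-w^2/2}\le e^{1/8}e^{-w/2}\le4e^{-w/2}$, which gives the following.

\begin{coro}\label{coro:SL}
With probability at least $1-4(e^{-w/2}+e^{-cm})$,
\[
\nnorm{\wh x-x^*}_2\le6\,\frac{\Psi}{\lambda}\,\frac{w}{\sqrt m}.
\]
\end{coro}

This contains \cite[Theorem~1]{SL16}, which asserts the same with $24$ in place
of $6$, for $n\to\infty$ and under the condition $\nnorm{x^*}_\infty\to0$, called
\textbf{(C)} there. The alternative expression $1-o(1)-4e^{-cm}$ given there for
the probability applies whenever $w\to\infty$.

The next statement shows that the short proof loses nothing in either constant.
It is not used in proving Theorem~\ref{theo:main} or Corollary~\ref{coro:SL}.

\begin{prop}\label{prop:constants}
\emph{(i)} If $\E[\exp(y_1^2/(L\Psi)^2)]\le2$, then $c$ in
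Theorem~\ref{theo:main} can be chosen to depend on $\kappa$ and $L$ only.
\emph{(ii)} For every $Q$ and $\sigma$, the conclusion of
Theorem~\ref{theo:main} fails if $0<\kappa<2$.
\end{prop}

Part (i) matches \cite{SL16}, where $c$ comes from Lemma~L.4 and depends on the
sub-Gaussian norm of $y_1/\Psi$. Part (ii) concerns the remark in \cite{SL16}
that $24$ is unlikely to be optimal. If $w\to\infty$, the choice $r=\sqrt w$ in
\eqref{eq:main} shows that any constant above $2$ is eventually valid with the
probability stated in Corollary~\ref{coro:SL}. The example proving (ii) rules out
every constant below $2$.

\subsection{Comparison with earlier proofs}\label{sec:comparison}

The earlier arguments measure the distance from $A^\top y/m$ to its mean
$\lambda x^*$. The fluctuation of $A^\top y/m$ along $x^*$ then counts as an
error. In \cite{PVY17} it is an additive term, which has to be estimated to the
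same accuracy as the final bound. In \cite{SL16} it is handled by treating $a_i$
and $y_i$ as independent in the limit under \textbf{(C)}. That passage is
delicate, since the correlation of $y_i$ and $\scp{a_i}{x^*}$ equals
$\lambda/\Psi$ for every $n$.

We count this fluctuation as part of the signal. If $z$ denotes the suitably
scaled vector of quantizer inputs, then
\[
\frac{A^\top y}{\nnorm{y}_2}=T x^*+\xi,\qquad T=\frac{\scp{z}{y}}{\nnorm{y}_2},
\]
where $\xi$ is exactly Gaussian, and the error is at most $2F(\xi)/T$. It
suffices to bound $T$ from below up to a constant factor. This does not require
separate control of its numerator and denominator: it follows once
$\sum_i(1+y_i^2/\Psi^2-\kappa z_iy_i/\lambda)\le0$, and the summands have mean
$2-\kappa<0$. Table~\ref{tab:compare} lists the resulting differences.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Ingredient & \cite{SL16} & \cite[Theorem 9.1]{PVY17} & here\\
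\hline
Independence from $y$ & asymptotic & exact & exact\\
Gaussian concentration & yes & yes & yes\\
Symmetrization & twice & no & no\\
Centering of $A^\top y$ & yes & yes & no\\
Separate deviation bound along $x^*$ & no & yes & no\\
Tail bound for $\nnorm{y}_2$ & yes & yes & no\\
Sign of a sum with negative mean & no & no & yes\\
\hline
\end{tabular}
\caption{Ingredients of the three arguments. The result of \cite{PVY17} concerns
the projection estimator on star-shaped sets.}\label{tab:compare}
\end{table}

\subsection{Implications for the choice of $Q$ and $b$}\label{sec:tradeoff}

Let $u\sim N(0,1+\sigma^2)$ be an input of the quantizer. Step~1 of the proof
shows, without any integration, that $\lambda=\E[uQ(u)]/(1+\sigma^2)$. Also
$\Psi^2=\E[Q(u)^2]$. Minimizing a quadratic polynomial in $s$ therefore gives
\[
\frac{\Psi^2}{\lambda^2}=\frac{1+\sigma^2}{1-D(Q)},\qquad\text{where}\quad
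D(Q):=\min_{s>0}\frac{\E[(u-sQ(u))^2]}{1+\sigma^2}.
\]
As $sQ$ is again a $b$-bit quantizer, $\Psi/\lambda$ is minimized precisely by
the positive multiples of a quantizer with least mean squared distortion, that
is, of a Lloyd--Max quantizer. This is the optimality assertion of
\cite[Theorem~3]{SL16}; see also \cite{TAH15}.

For a budget $B=m\cdot b$, the right-hand side of \eqref{eq:main} is proportional
to $\sqrt{b/(1-D(Q))}$. For $b=1$ we have $D(Q)=1-2/\pi$, and this factor equals
$\sqrt{\pi/2}$. For $b\ge2$ it is at least $\sqrt2$. Hence $b=1$ minimizes the
bound at every noise level, as found in \cite[\S3.5]{SL16}.

\section{Conclusion}\label{sec:conclusion}

The error bound of Slawski and Li follows from an exact signal-plus-noise
representation of $A^\top y$, Gaussian concentration, and Markov's inequality for
one scalar sum. Condition \textbf{(C)} and the limit $n\to\infty$ are
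unnecessary. The argument relies on Gaussian measurements and on a signal fixed
in advance. Our example for the optimality of the constant $2$ is non-convex, so
smaller constants for particular signal classes are not excluded.

\newpage
\appendix
\noindent{\Large\textbf{Appendix: Proofs}}

\section{Proof of Theorem \ref{theo:main}}\label{app:main}

Steps 1 and 3 adapt the conditioning argument of \cite{PVY17}. Step~2 is the
basic inequality of \cite{PV13,SL16}, applied with a random coefficient and
without centering.

\medskip
\noindent\emph{Step 1. Signal plus noise.}

\noindent For $i\in[m]$, put
\[
z_i:=\frac{\scp{a_i}{x^*}+\sigma\varepsilon_i}{1+\sigma^2},\qquad
\wt a_i:=a_i-z_ix^* .
\]
Since $\E[z_ia_i]=x^*/(1+\sigma^2)=\E[z_i^2]\,x^*$, the jointly Gaussian
variables $z_i$ and $\wt a_i$ are uncorrelated, hence independent. The
observation $y_i=Q((1+\sigma^2)z_i)$ is a function of $z_i$, and $z_iy_i>0$
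almost surely. In particular, $\lambda=\E[z_1y_1]>0$. Summing
$y_ia_i=z_iy_i\,x^*+y_i\wt a_i$ over $i$ yields
\begin{equation}\label{eq:repr}
\frac{A^\top y}{\nnorm{y}_2}=Tx^*+\xi,\qquad
T:=\frac{\scp{z}{y}}{\nnorm{y}_2}>0,\qquad
\xi:=\sum_{i=1}^m\frac{y_i}{\nnorm{y}_2}\,\wt a_i .
\end{equation}
Given $z$, the vector $\xi$ is a linear combination of i.i.d.\ centered Gaussian
vectors with coefficients whose squares sum to one. Thus $\xi$ has the same
distribution as $\wt a_1$.

\medskip
\noindent\emph{Step 2. Basic inequality.}

\noindent Let $h:=\wh x-x^*$. From $\nnorm{x^*+h}_2\le1=\nnorm{x^*}_2$ we get
$\nnorm{h}_2^2\le-2\scp{x^*}{h}$, and the optimality of $\wh x$ gives
$\scp{Tx^*+\xi}{h}\ge0$. Hence
\[
T\nnorm{h}_2^2\le-2T\scp{x^*}{h}\le2\scp{\xi}{h}\le2F(\xi)\nnorm{h}_2 ,
\]
so that $\nnorm{h}_2\le2F(\xi)/T$.

\medskip
\noindent\emph{Step 3. Upper bound on $F(\xi)$.}

\noindent We have $\wt a_1=\E[a_1\mid\wt a_1]$, so Jensen's inequality gives
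$\E[F(\xi)]=\E[F(\wt a_1)]\le\E[F(a_1)]=w$. The covariance matrix of $\xi$ is
$I_n-x^*x^{*\top}/(1+\sigma^2)\preceq I_n$. By Gaussian concentration
(Lemma~\ref{lem:gauss}), $F(\xi)\le w+r$ outside an event of probability at most
$e^{-r^2/2}$.

\medskip
\noindent\emph{Step 4. Lower bound on $T$.}

\noindent Consider the i.i.d.\ variables
\[
X_i:=1+\frac{y_i^2}{\Psi^2}-\kappa\,\frac{z_iy_i}{\lambda},\qquad i\in[m],
\]
whose distribution depends only on $\kappa$, $Q$ and $\sigma$. As $y_1$ is
bounded and $z_1$ is Gaussian, $M(s):=\E[e^{sX_1}]$ is finite for all $s$.
Moreover, $M(0)=1$ and $M'(0)=\E[X_1]=2-\kappa<0$. We can therefore fix $s>0$
with $e^{-c}:=M(s)<1$. By Markov's inequality,
$\p(\sum_iX_i>0)\le M(s)^m=e^{-cm}$. If $\sum_iX_i\le0$, then
\[
\kappa\,\frac{\scp{z}{y}}{\lambda}\ \ge\ m+\frac{\nnorm{y}_2^2}{\Psi^2}
\ \ge\ \frac{2\sqrt m\,\nnorm{y}_2}{\Psi},
\qquad\text{that is,}\qquad
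\frac2T\le\frac{\kappa\Psi}{\lambda\sqrt m}.
\]
Inserting this and the bound of Step 3 into $\nnorm{h}_2\le2F(\xi)/T$ proves
\eqref{eq:main}.\qed

\section{Proof of Proposition \ref{prop:constants}}\label{app:constants}

We keep the notation of Appendix~\ref{app:main}.

\medskip
\noindent\emph{Part (i).} Put $Y:=|y_1|/\Psi$ and
$g:=\sqrt{1+\sigma^2}\,z_1\sim N(0,1)$. Then
\[
X_1=1+Y^2-\kappa\,\frac{|g|Y}{\E[|g|Y]} .
\]
Since $Y$ is a non-decreasing function of $|g|$, the two are non-negatively
correlated. H\"older's inequality gives
$1=\E[Y^2]\le\E[Y]^{2/3}\E[Y^4]^{1/3}$. Consequently,
\[
\E[|g|Y]\ge\E[|g|]\E[Y]\ge\sqrt{2/\pi}\,\E[Y^4]^{-1/2}.
\]
The hypothesis $\E[e^{Y^2/L^2}]\le2$ bounds every moment of $Y$ in terms of $L$,
so $\E[X_1^4]$ is bounded in terms of $\kappa$ and $L$. For
$0\le s\le1/(2L^2)$, the Cauchy--Schwarz inequality and $X_1\le1+Y^2$ give
\[
M''(s)=\E[X_1^2e^{sX_1}]\le\big(2e^{1/L^2}\E[X_1^4]\big)^{1/2}\le H
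\]
for some $H=H(\kappa,L)$. With $s:=\min\{1/(2L^2),(\kappa-2)/H\}$, Taylor's
formula yields
\[
M(s)\le1-(\kappa-2)s+Hs^2/2\le e^{-(\kappa-2)s/2}.
\]
We may thus take $c=(\kappa-2)s/2$ in Step 4.

\medskip
\noindent\emph{Part (ii).} Fix $\kappa<\kappa'<2$. Let $n\to\infty$, $m=n^2$ and
$\delta:=\kappa'(\Psi/\lambda)\sqrt{n/m}$, so that $\delta\to0$. For any unit
vector $x^*$, set
\[
\mc K=\mc C:=\{x^*\}\cup\{x\in\mathbb S^{n-1}:\nnorm{x-x^*}_2=\delta\}.
\]
The points of $\mc C$ other than $x^*$ are the vectors $x^*+\delta v$ with
$\nnorm{v}_2=1$ and $\scp{v}{x^*}=-\delta/2$. The maximum of
$\scp{Tx^*+\xi}{v}$ over these $v$ equals
\begin{equation}\label{eq:gain}
\sqrt{1-\delta^2/4}\;\nnorm{\xi_\perp}_2-\frac\delta2\big(T+\scp{\xi}{x^*}\big),
\end{equation}
where $\xi_\perp$, the component of $\xi$ orthogonal to $x^*$, is a standard
Gaussian vector in dimension $n-1$. By the law of large numbers,
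$\nnorm{\xi_\perp}_2/\sqrt n\to1$ and $T/\sqrt m\to\lambda/\Psi$ in probability,
while $\scp{\xi}{x^*}$ is centered with variance at most one. Hence
\eqref{eq:gain}, divided by $\sqrt n$, tends in probability to $1-\kappa'/2>0$.
By \eqref{eq:repr}, with probability tending to one, $x^*$ is not a maximizer in
\eqref{eq:estimator}, and then $\nnorm{\wh x-x^*}_2=\delta$. Since $w\le\sqrt n$,
this exceeds the right-hand side of \eqref{eq:main} with $r=1$ for large $n$. So
the probability of \eqref{eq:main} tends to zero, whereas
$1-e^{-1/2}-e^{-cm}$ has a positive limit for every $c>0$.\qed

\section{Auxiliary result: Gaussian concentration}\label{app:aux}

The following is the standard inequality \cite[Theorem~5.6]{BLM13}, applied to
the $1$-Lipschitz map $g\mapsto f(\Gamma^{1/2}g)$.

\begin{lemmaApp}\label{lem:gauss}
Let $\xi\sim N(0,\Gamma)$ with $\Gamma\preceq I_n$, and let $f:\R^n\to\R$ be
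$1$-Lipschitz. Then $\p(f(\xi)>\E[f(\xi)]+r)\le e^{-r^2/2}$ for all $r\ge0$.
\end{lemmaApp}

For the theorem of \cite{SL16}, the weaker tail bound $e^{-2r^2/\pi^2}$ suffices.
Using it in Step~3 with $r=2w$ and $\kappa=3$ gives Corollary~\ref{coro:SL} with
the constant $9<24$, because $8/\pi^2>1/2$. We reproduce the proof of this weaker
bound, which is due to Maurey and Pisier \cite{Pis86}.

Suppose first that $f$ is smooth. Let $\xi'$ be an independent copy of $\xi$, and
put $\xi_t:=\xi\sin t+\xi'\cos t$. For each $t$, the vector $\xi_t$ and its
derivative $\dot\xi_t$ are independent with distribution $N(0,\Gamma)$, and
$f(\xi)-f(\xi')=\int_0^{\pi/2}\scp{\nabla f(\xi_t)}{\dot\xi_t}\,dt$. Applying
Jensen's inequality twice and then conditioning on $\xi_t$, we obtain for $s\ge0$
\[
\E\big[e^{s(f(\xi)-\E[f(\xi)])}\big]\le\E\big[e^{s(f(\xi)-f(\xi'))}\big]
\le\frac2\pi\int_0^{\pi/2}
\E\big[e^{\frac{\pi s}{2}\scp{\nabla f(\xi_t)}{\dot\xi_t}}\big]\,dt
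\le e^{\pi^2s^2/8}.
\]
The resulting bound extends to every $1$-Lipschitz function, since such a
function is a uniform limit of smooth $1$-Lipschitz functions. Markov's
inequality with $s=4r/\pi^2$ gives the tail bound $e^{-2r^2/\pi^2}$.

\end{document}
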